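# A Line-Flow Necessary Condition for Power Flow Insolvability in Distribution Systems with Distributed Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cui and Wang showed that the power flow Jacobian can be singular only if $|V_h|\le\sum_i|Z_{hi}I_i|$ at some bus. This condition adds generator currents to load currents even where they cancel in the lines. We prove a stronger condition in which any part of the bus currents may be replaced by net line flows. It holds on meshed networks with unequal R/X ratios, has the best possible constant, and contains the earlier condition as a special case. It can raise the certified loading by an unbounded factor. On radial networks we bound the new index from both sides by the eigenvalues that govern singularity. We also give an explicit test on line ratings that guarantees nonsingularity and uniqueness throughout the operating region, and an extension to voltage-regulating generators.

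## I. Introduction

Distributed generators (DGs) supply nearby loads, so a feeder may have large bus currents while most of its lines are lightly loaded. A useful test for voltage collapse should recognize this situation. The test of Wang, Cui and Wang [1] is rigorous and explicit, but it uses only the magnitudes of the bus currents, and their experiments show its error growing with DG penetration. The older index of Kessel and Glavitsch [2] keeps the phases, but it does not certify nonsingularity.

Cui and Sun [3] gave a conic form of the test in [1], and Dai [4] recently showed that it certifies every subtree of a radial network. Fixed-point methods [5]–[8] give existence and local uniqueness, but their explicit conditions also restrict sums of absolute injections. The certificate in [9] starts from the inverse Jacobian at a known solution. Exact results are available for radial networks with a common R/X ratio [10]. The M-matrix analyses in [4], [11] impose sign or path conditions that limit reverse flows. Whole operating regions have been certified through energy functions and monotone operators [12] and through moment relaxations [13].

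This paper strengthens the main theorem of [1] without restricting the topology or the direction of the flows. Theorem 1 is the new necessary condition. Theorem 2 bounds its conservatism on radial networks and identifies the best test that uses only the magnitudes of line impedances and line flows. Theorem 3 certifies a whole operating region from line ratings. Theorem 4 covers voltage-regulating DGs, which [1] treats by approximation.

Writing a sign-changing coefficient as a divergence is an established device for Schrödinger operators; see Maz'ya and Verbitsky [14]. Our main tool, Lemma 2, combines it with a row-sum bound of Khas'minskii type [15] and has the sharp constant. The square-root substitution in its proof resembles the one in the sharp John–Nirenberg inequality [16].

Section II states the condition, and Section III contains the proofs. Section IV works out examples. Sections V and VI discuss the results and conclude.

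## II. Distribution System Model and Proposed Necessary Condition

Consider a connected network with slack bus $0$ and buses $1,\dots,n$. Let $Y$ be its complex symmetric admittance matrix with the slack row and column removed, and let $Z=Y^{-1}$. With currents and powers counted as consumption,

$$V=E-ZI,\qquad S_i=V_i\bar I_i . \tag{1}$$

All $V_i$ are assumed nonzero. As in [1], constant-current devices are absorbed into $E$, so $I$ contains only the constant-power currents.

Let $\mathcal J$ be the real Jacobian of $I\mapsto S$. By the inverse function theorem, $\mathcal J$ is singular at every solution whose injection lies on the solvability boundary. Theorem 2 of [1] states that singularity implies

$$\frac1C:=\max_h\frac{1}{|V_h|}\sum_i|Z_{hi}I_i|\ \ge 1 . \tag{2}$$

Orient each branch $e=(i,k)$ arbitrarily and write $y_e=1/z_e$ for its admittance. A shunt enters $Y$ in the same way as a branch to bus $0$, and we count it as one.

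**Assumption A.** There is an angle $\alpha$ such that $g_e:=\operatorname{Re}(e^{j\alpha}y_e)>0$ for every branch.

For resistive-inductive branches, any $\alpha\in(0,\pi/2)$ works, whatever the R/X ratios. Shunt capacitors are handled in Remark 2.

Put $G=\operatorname{Re}(e^{j\alpha}Y)$ and $R=G^{-1}$. The matrix $G$ is a grounded Laplacian, so it is positive definite and $R$ is entrywise nonnegative. If all impedances have angle $\alpha$, then $R=|Z|$. Absolute values of matrices are entrywise, $\rho$ is the spectral radius, and $\|\cdot\|$ is the Euclidean or spectral norm. We set $R_{h0}=0$. For $u\in\mathbb C^n$ with $u_0=0$, symmetry of $Y$ gives

$$\mathcal E(u):=\sum_{e=(i,k)}g_e|u_i-u_k|^2=u^HGu=\operatorname{Re}(e^{j\alpha}u^HYu). \tag{3}$$

A *flow* $F$ assigns a complex number to each branch. Let $(\partial F)_i$ be the inflow minus the outflow at bus $i$. Whenever $f_0=0$,

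$$\sum_{i=1}^n(\partial F)_if_i=\sum_{e=(i,k)}F_e(f_k-f_i). \tag{4}$$

Define a bus term and a line term by

$$\beta(F)=\max_h\frac1{|V_h|}\sum_i|Z_{hi}|\,\bigl|I_i-\bar V_i(\partial F)_i\bigr|, \tag{5}$$

$$\lambda(F)=\max_h\sqrt{\Lambda_h},\qquad \Lambda_h=\sum_{e=(i,k)}(R_{hi}+R_{hk})\frac{|F_e|^2}{g_e}. \tag{6}$$

The proposed necessary condition for singularity is

$$\boxed{\ \beta(F)+\lambda(F)\ge1\quad\text{for every flow }F.\ } \tag{7}$$

The choice $F=0$ gives exactly (2). Hence the index $\mu=\min_F[\beta(F)+\lambda(F)]$, which is the value of a second-order cone program, always satisfies $\mu\le1/C$.

The condition can also be used without optimization. Put

$$d_i=I_i/\bar V_i,\qquad D=\operatorname{diag}(d),\qquad \psi=Rd .$$

One particular flow turns (7) into

$$\exists\,h:\qquad 2\operatorname{Re}\sum_iR_{hi}\,d_i\bar\psi_i-|\psi_h|^2\ \ge 1. \tag{8}$$

Evaluating (8) takes one snapshot of the phasors and two linear solves with the fixed matrix $G$. Its sums contain no absolute values, so generation can cancel load.

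## III. Main Result

### A. The Kernel of the Jacobian

Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $ZD\bar Z\bar D$. The following lemma restates the complex Jacobian of [1].

**Lemma 1.** *The following are equivalent: $\mathcal J$ is singular; $Yu=D\bar u$ has a solution $u\ne0$; some $\nu_m$ equals $1$.*

*Proof.* A variation $\delta I$ gives the voltage variation $u=-Z\,\delta I$, and

$$\delta\bar S=\operatorname{diag}(\bar V)\,(D\bar u-Yu). \tag{9}$$

This proves the first equivalence. The antilinear map $Tu=ZD\bar u$ satisfies $T^2=ZD\bar Z\bar D$, so a fixed vector of $T$ gives the eigenvalue $1$. Conversely, suppose $T^2u=u\neq0$. Then $T$ fixes $u+Tu$. If that vector is zero, $T$ fixes $ju$. ∎

### B. A Sharp Inequality for Line Flows

**Lemma 2.** *For any positive branch weights $g_e$, any flow $F$ and any $u\in\mathbb C^n$,*

$$\sum_{e=(i,k)}|F_e|\,|u_i^2-u_k^2|\le\lambda(F)\,\mathcal E(u). \tag{10}$$

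*Proof.* By continuity and homogeneity, assume that every $F_e\neq0$ and that $\lambda(F)=1$. Set

$$\ell_i=\sum_{e\ni i}|F_e|^2/g_e . \tag{11}$$

Then $G\Lambda=\ell$ and $0<\Lambda_i\le1$. Define

$$t_i=1-\sqrt{1-\Lambda_i}\in(0,1],\qquad w_i=|u_i|^2/t_i,$$

and put $t_0=w_0=\Lambda_0=0$. At every bus, including the slack, $|u_i|^2=t_iw_i$ and $\Lambda_i=t_i(2-t_i)$.

For $e=(i,k)$, let $\tau_e=(t_i+t_k)/2\in(0,1]$. The Cauchy–Schwarz inequality and the bound $t_iw_k+t_kw_i\ge2|u_i||u_k|$ give, respectively,

$$|u_i+u_k|^2\le2\tau_e(w_i+w_k),\qquad (t_i-t_k)(w_i-w_k)\le|u_i-u_k|^2. \tag{12}$$

By the arithmetic–geometric mean inequality and the first part of (12),

$$\begin{aligned}|F_e||u_i^2-u_k^2|&\le\tau_eg_e|u_i-u_k|^2+\frac{|F_e|^2|u_i+u_k|^2}{4\tau_eg_e}\\&\le\tau_eg_e|u_i-u_k|^2+\frac{|F_e|^2}{2g_e}(w_i+w_k).\end{aligned} \tag{13}$$

The last terms in (13) sum to $\frac12w^T\ell=\frac12w^TG\Lambda$. Since $\Lambda_i-\Lambda_k=2(1-\tau_e)(t_i-t_k)$, the second part of (12) gives

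$$\tfrac12w^TG\Lambda=\sum_e(1-\tau_e)g_e(t_i-t_k)(w_i-w_k)\le\sum_e(1-\tau_e)g_e|u_i-u_k|^2 .$$

Summing (13) over the branches now proves (10). ∎

### C. Application to Power Flow Analysis

The bus term uses the complex matrix $Z$, while the line term uses the real matrix $G$. The next lemma allows the two to be added without any loss from unequal R/X ratios.

**Lemma 3.** *Let $W$ be real and diagonal with $\|WZW\|\le\beta$. Then*

$$\|G^{1/2}ZW\|=\|WZG^{1/2}\|\le\sqrt\beta,\qquad\|G^{1/2}ZG^{1/2}\|\le1 .$$

*Proof.* Applying (3) to $u=Zc$ gives $\|G^{1/2}Zc\|^2\le|c^HZc|$. The choice $c=Wx$ bounds $G^{1/2}ZW$, whose transpose is $WZG^{1/2}$. For $K=G^{1/2}ZG^{1/2}$, the choice $c=G^{1/2}x$ gives $\|Kx\|^2\le\|x\|\,\|Kx\|$. ∎

**Theorem 1.** *Under Assumption A, if $\mathcal J$ is singular, then (7) and (8) hold. In particular, they hold at every solution whose injection is on the solvability boundary.*

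*Proof.* Fix $F$ and write $\beta=\beta(F)$, $\lambda=\lambda(F)$. Split $D=D'+D''$ with $D''=\operatorname{diag}(\partial F)$. Write $D'=W\Theta W$, where $W=|D'|^{1/2}$ and $\Theta$ is diagonal and unitary. Then

$$\|WZW\|\le\bigl\|W|Z|W\bigr\|=\rho(|Z||D'|)\le\beta. \tag{14}$$

The last step holds because $\beta$ is the largest row sum of $\operatorname{diag}(|V|)^{-1}|Z||D'|\operatorname{diag}(|V|)$.

The matrix $B=R^{1/2}D''R^{1/2}$ is complex symmetric. By (4) and Lemma 2, $|x^TBx|\le\lambda\|x\|^2$ for every complex $x$. The identity

$$4x^TBy=(x+y)^TB(x+y)-(x-y)^TB(x-y)$$

and the parallelogram law then give $\|B\|\le\lambda$.

Take $u\ne0$ with $Yu=D\bar u$, and set $p=Wu$ and $q=G^{1/2}u$. Then

$$u=ZW\Theta\bar p+ZG^{1/2}B\bar q .$$

Let $s=\sqrt\beta\,\|p\|+\lambda\|q\|$. Multiply the last display by $W$ and by $G^{1/2}$. From (14) and Lemma 3 we obtain

$$\|p\|\le\sqrt\beta\,s,\qquad 0<\|q\|\le s .$$

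Hence $0<s\le(\beta+\lambda)s$, which proves (7).

For (8), choose $F_e=g_e(\psi_k-\psi_i)$ on $e=(i,k)$, with $\psi_0=0$. Then $\partial F=G\psi=d$, so $\beta(F)=0$. Multiply the identity

$$|\psi_i-\psi_k|^2=2\operatorname{Re}\bigl[\bar\psi_i(\psi_i-\psi_k)\bigr]-\bigl(|\psi_i|^2-|\psi_k|^2\bigr)$$

by $g_e$ and sum over the branches at bus $i$. This gives $\ell_i=2\operatorname{Re}(d_i\bar\psi_i)-(G|\psi|^2)_i$. Thus $\Lambda_h=(R\ell)_h$ is the left side of (8). ∎

*Remark 1 (sharpness).* Take any network with a common impedance angle and load only bus $m$, at any power factor. The only nonzero eigenvalue is $\nu=R_{mm}^2|d_m|^2$. The left side of (8) is $\nu-(R_{mm}-R_{hm})^2|d_m|^2$, whose maximum over $h$ is $\nu$. So the constant $1$ in (7) and (8) cannot be increased on any topology.

*Remark 2 (capacitors).* Suppose that the lines have $g_e>0$ and that $G$ is positive definite, but some shunts violate Assumption A. Then $R$ is still nonnegative. Put $\Omega=\operatorname{diag}(R\mathbf 1)$ and replace $(V,E,I,Y)$ by $(\Omega^{-1}V,\Omega^{-1}E,\Omega I,\Omega Y\Omega)$. This change of voltage bases preserves $S$, $C$ and singularity. The matrix $\Omega G\Omega$ has the same off-diagonal signs as $G$ and positive row sums. Theorem 1 therefore applies in the new bases.

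### D. Accuracy on Radial Networks

Consider a tree without shunts. Its impedances may be any nonzero complex numbers, and Assumption A is not needed. Label each line by its downstream bus $k$. Let $p(k)$ be the parent of $k$ and $\mathcal T_k$ the subtree rooted at $k$. The unique flow with $\partial F=d$ is

$$F_k=\sum_{i\in\mathcal T_k}d_i .$$

In this subsection, $G$, $R$, $\mathcal E$ and $\lambda=\lambda(F)$ are formed with the weights $g_k=1/|z_k|$. Computing $\lambda$ takes $O(n)$ operations.

Define $N_{kl}=\sum_{i\in\mathcal T_k\cap\mathcal T_l}d_i$. If one of the two lines lies below the other, this is the flow on the lower one, and otherwise it is zero. On the diagonal, $N_{kk}=F_k$. Put

$$M=\operatorname{diag}(z)N,\qquad\kappa=\rho(|M|).$$

The number $\kappa$ depends only on the magnitudes $|z_k|$ and $|F_k|$.

**Theorem 2.** *On such a network the following hold.*

*(i) At every operating point,*

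$$\max_m|\nu_m|^{1/2}\le\kappa\le\min\Bigl\{\lambda,\ \max_h\frac1{|V_h|}\sum_iR_{hi}|I_i|\Bigr\}. \tag{15}$$

*Thus singularity requires $\lambda\ge\kappa\ge1$. With a common impedance angle, the last entry in (15) is $1/C$.*

*(ii) If the $z_k$ share one argument and the nonzero $F_k$ share one argument, then $\kappa^2$ is one of the $\nu_m$. Moreover, any positive magnitudes $|z_k|,|F_k|$ with $\kappa=1$ occur at a singular operating point.*

*(iii) If the impedance angles differ pairwise by at most $\Phi<\pi/2$, then*

$$\max_m|\nu_m|\ \le\ \lambda^2\ \le\ \frac1{\cos\Phi}\sum_m\nu_m . \tag{16}$$

*The upper bound is an equality on an unbranched feeder fed from one end with $\Phi=0$.*

*Proof.* Let $A_{ik}=1$ if $i\in\mathcal T_k$, and $A_{ik}=0$ otherwise. Then $A$ is real and invertible, and

$$Z=A\operatorname{diag}(z)A^T,\qquad R=A\operatorname{diag}(|z|)A^T,\qquad N=A^TDA .$$

Hence $M=A^{-1}ZDA$, and the $\nu_m$ are the eigenvalues of $M\bar M$.

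(i) The entrywise bound $|M\bar M|\le|M|\,|M|$ gives the first inequality. Since $|N|\le A^T|D|A$, we have $\kappa\le\rho(R|D|)$. As in (14), this is at most the last entry of (15).

Next let $\xi\ge0$ be a Perron vector of $|M|$ and put $u=A\xi$, so that $u_k-u_{p(k)}=\xi_k$. Then

$$\kappa\,\mathcal E(u)=\xi^T|N|\xi=\sum_k|F_k|\bigl(\xi_k^2+2\xi_ku_{p(k)}\bigr)=\sum_k|F_k|\bigl(u_k^2-u_{p(k)}^2\bigr).$$

Lemma 2 gives $\kappa\le\lambda$.

(ii) In the aligned case, $M=e^{j\theta}|M|$ for some $\theta$, so $M\bar M=|M|\,|M|$. This proves the first claim.

For the second, take $z_k$ and $F_k$ real and positive, $d=\partial F$ and $E=\mathbf 1$. Then $Y=G$, and $RD$ is similar to $M$. The matrix $M$ is nonnegative, has positive diagonal and has spectral radius $1$, so $-1$ is not an eigenvalue. It follows that $G+D$ is positive definite. Its off-diagonal entries are nonpositive, so each of its irreducible blocks has a positive inverse.

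The vector $G\mathbf 1$ is nonnegative and is nonzero on each block. Therefore $V=(G+D)^{-1}G\mathbf 1$ is positive. With $I=DV$ it satisfies (1), and this operating point is singular by the first claim and Lemma 1.

(iii) The lower bound follows from (i). Since $N$ is symmetric,

$$\begin{aligned}\sum_m\nu_m=\operatorname{tr}(M\bar M)&=\sum_{k,l}\operatorname{Re}(z_k\bar z_l)|N_{kl}|^2\ \ge\ \cos\Phi\sum_{k,l}|z_k||z_l||N_{kl}|^2\\&=\cos\Phi\sum_k\bigl(R_{kk}+R_{p(k)p(k)}\bigr)|z_k||F_k|^2 ,\end{aligned}$$

where $R_{00}=0$. Because $R_{hk}\le R_{kk}$, the last sum is at least $\Lambda_h$ for every $h$. If $h$ is the far end of an unbranched feeder, then $R_{hk}=R_{kk}$ for all $k$. ∎

Part (ii) shows that no test based only on bounds for $|z_k|$ and $|F_k|$ can improve on $\kappa<1$. Part (iii) controls the error of the simpler index $\lambda$. At a singular point with $\nu_1=1$ and a common impedance angle, it reads

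$$1\le\lambda^2\le1+\sum_{m\ge2}\nu_m .$$

The error is thus bounded by the noncritical eigenvalues, for any mix of loads and DGs. Section IV shows that $1/C$ obeys no such bound, even for $n=2$.

### E. Certifying an Operating Region from Line Ratings

We return to meshed networks under Assumption A, now without shunts or constant-current devices. The line currents $J_e=y_e(V_i-V_k)$ then satisfy $\partial J=I$. Given ratings $\hat J_e$ and voltage floors $v_e>0$, define

$$\mathcal V=\bigl\{V:\ |J_e|\le\hat J_e\ \text{ and }\ |V_i|,|V_k|\ge v_e\ \text{ for every }e=(i,k)\bigr\}.$$

This set need not be convex.

**Theorem 3.** *Suppose that*

$$\Gamma:=\max_h\sum_{e=(i,k)}(R_{hi}+R_{hk})\frac{\hat J_e^{\,2}}{g_ev_e^2}<4-2\sqrt3\approx0.536 . \tag{17}$$

*Then $\mathcal J$ is nonsingular throughout $\mathcal V$, and every injection $S$ has at most one solution in $\mathcal V$. The statement is false with any constant larger than $2-2\ln2\approx0.614$.*

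*Proof.* If $V,V'\in\mathcal V$ have the same injection, then $u=V-V'$ satisfies

$$Yu=I'-I=\operatorname{diag}(I_i/\bar V_i')\,\bar u. \tag{18}$$

A kernel vector at $V$ satisfies $Yu=\operatorname{diag}(I_i/\bar V_i')\bar u$ with $V'=V$. It therefore suffices to show that this equation forces $u=0$ for all $V,V'\in\mathcal V$. By (3) and (4),

$$\mathcal E(u)\le\Bigl|\sum_iI_i\,\overline{u_i^2/V_i'}\Bigr|\le\sum_e\hat J_e\Bigl|\frac{u_k^2}{V_k'}-\frac{u_i^2}{V_i'}\Bigr| .$$

Now use the identity

$$\frac{u_k^2}{V_k'}-\frac{u_i^2}{V_i'}=\frac12\Bigl(\frac1{V_i'}+\frac1{V_k'}\Bigr)(u_k^2-u_i^2)+\frac{V_i'-V_k'}{2V_i'V_k'}(u_i^2+u_k^2)$$

and the bound $|V_i'-V_k'|\le|z_e|\hat J_e\le\hat J_e/g_e$. With $F_e=\hat J_e/v_e$ and $\ell$ as in (11), we get

$$\mathcal E(u)\le\sum_eF_e|u_i^2-u_k^2|+\frac12\sum_i\ell_i|u_i|^2\le\Bigl(\sqrt\Gamma+\frac\Gamma2\Bigr)\mathcal E(u).$$

The last step uses Lemma 2 and $\rho(R\operatorname{diag}(\ell))\le\Gamma$. Condition (17) is equivalent to $\sqrt\Gamma+\Gamma/2<1$, so $u=0$.

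For the final claim, divide a unit resistance into $n$ equal sections, set $V_0=1$, and draw power $1/4$ at the far end. This operating point is singular, with $J_k=1/2$ and $V_k=1-k/(2n)$. Taking these values as ratings and floors gives

$$\Gamma\to\int_0^1\frac{2x}{(2-x)^2}\,dx=2-2\ln2\qquad(n\to\infty).\qquad∎$$

Since $\Gamma$ is quadratic in the ratings, an optimal constant in (17) would enlarge them by at most a factor of $1.071$.

### F. Generalization to Systems with Voltage-Regulating DGs

Let each non-slack bus have fixed $P_i$, and either fixed $|V_i|$ or reactive consumption $Q_i=q_i(|V_i|)$ with $q_i'\ge0$. This covers PV buses, PQ buses and Volt/VAR droop control. Let $\beta_R$ denote (5) with $|Z_{hi}|$ replaced by $R_{hi}$.

**Theorem 4.** *Suppose Assumption A holds with $\alpha=\pi/2$, that is, all branch reactances are positive. If the Jacobian of this system is singular, then $\beta_R(F)+\lambda(F)\ge1$ for every flow $F$. In particular, (8) holds unchanged.*

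*Proof.* A kernel vector gives a voltage variation $u\ne0$ with $\delta P_i=0$ and $\delta Q_i\,\delta|V_i|\ge0$ at every bus. By (9),

$$(Yu)_i=d_i\bar u_i+j\,\delta Q_i/\bar V_i .$$

Multiply by $j\bar u_i$, sum over $i$ and take real parts. Since $\operatorname{Re}(u_i/V_i)=\delta|V_i|/|V_i|$,

$$\mathcal E(u)+\sum_i\frac{\delta Q_i\,\delta|V_i|}{|V_i|}=\operatorname{Re}\Bigl(j\sum_id_i\bar u_i^2\Bigr).$$

Split $D=D'+D''$ as in Theorem 1. On the right, $D'$ contributes at most $\rho(R|D'|)\mathcal E(u)\le\beta_R\mathcal E(u)$. By (4) and Lemma 2, $D''$ contributes at most $\lambda\mathcal E(u)$. The left side is at least $\mathcal E(u)>0$, so $\beta_R+\lambda\ge1$. The flow used for (8) has $\beta_R=0$. ∎

## IV. Case Studies

### A. A Generator Near a Load

Take the resistive feeder $0$–$1$–$2$ with $V_0=1$, $z_1=1$ and $z_2=\varepsilon$. Bus 2 consumes $P$ and bus 1 generates $\gamma P$, where $0\le\gamma\le1$. With $t=d_2$ and $a=1+\varepsilon t$, the solution branch starting from no load satisfies

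$$P=\frac{t}{(a+t-\gamma t/a)^2},\qquad F_1=t\Bigl(1-\frac\gamma{a^2}\Bigr),\qquad F_2=t,$$

$$\frac1C=(1+\varepsilon)t+\frac{\gamma t}a,\qquad\lambda^2=F_1^2+\varepsilon(2+\varepsilon)t^2 .$$

By Theorem 2(ii), collapse occurs exactly when $\kappa$ reaches $1$. This is the first positive root of $(1-F_1)(1-\varepsilon t)=\varepsilon t^2$. Table I evaluates these formulas.

**Table I. Load $P$ at which each test stops certifying nonsingularity ($\varepsilon=0.1$)**

| DG share $\gamma$ | Actual collapse | Test (2), from [1] | New test (8) |
|---|---|---|---|
| 0% | 0.2273 | 0.2273 | 0.2273 |
| 50% | 0.3779 | 0.3244 | 0.3779 |
| 80% | 0.5833 | 0.3841 | 0.5832 |
| 100% | 0.8520 | 0.4243 | 0.8517 |

The gain is unbounded. Set $\gamma=1$ and $t=\sqrt{b/\varepsilon}$, and let $\varepsilon\to0$. Then

$$F_1\to2b,\qquad\lambda^2\to4b^2+2b,\qquad\sqrt\varepsilon\,P\to\frac{\sqrt b}{(1+b)^2}.$$

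Collapse occurs at $b=1/3$, where $P\approx0.3248/\sqrt\varepsilon$. The new test certifies up to $b=(\sqrt5-1)/4$, where $P\approx0.3244/\sqrt\varepsilon$. This is more than $99.8\%$ of the true limit.

In contrast, test (2) stops at $P\to1/2$, and $1/C\to\infty$ at collapse while $\sum_m\nu_m\to10/9$. Diagonal rescaling does not repair this, since $\rho(|Z||D|)\ge t\ge P$. The existence certificate of [8, Theorem 3.1] is also confined to $P\le1/2$. It requires $\xi-\eta\le1$, and in its notation $\xi=(2+\varepsilon)P$ and $\eta=\varepsilon P$.

### B. A Long Feeder with Unequal R/X Ratios

Take $n$ resistive-inductive lines in series, with $|z_k|=1$ and arbitrary R/X ratios. Let consumption and generation alternate, so that $d_i=(-1)^{n-i}c$. Such operating points exist for all small complex $c$, since $V\mapsto E-ZD\bar V$ is then a contraction. The flows alternate between $c$ and $0$, and the index of Section III-D is

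$$\lambda=|c|\sqrt{n(n+1)/2}.$$

Here $|Z_{hi}|\ge\min(h,i)/\sqrt2$. The Rayleigh quotient at $\mathbf 1$ therefore gives

$$\frac1C\ge|c|\,\rho(|Z|)\ge\frac{(n+1)(2n+1)}{6\sqrt2}\,|c|\ge\frac n3\,\lambda .$$

The improvement grows at least linearly with the length of the feeder, and it does not depend on short lines or aligned impedances.

## V. Discussions

Near nominal voltage, a flow with $\partial F=d$ approximates a pattern of line currents that serves the buses. The quantity $|F_e|^2/g_e$ is then a loss, and $\Lambda_h$ weights each loss by the impedance that its line shares with bus $h$. Condition (8) thus says that collapse requires large losses, however large the individual injections are. Theorem 3 makes the same statement for the physical line currents.

The results have three limitations. The accuracy bound (16) is proved only for radial networks, and on a meshed network the single flow behind (8) need not beat (2). It is the full condition (7) that always contains (2). Theorem 4 holds for every choice of control modes, so it gives no credit for the voltage support of a PV bus. Finally, the case studies are analytical, and no experiments on benchmark feeders are reported.

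## VI. Conclusions

The necessary condition of [1] is the zero-flow member of a family of conditions indexed by line flows. The other members account for cancellation between generation and load, have a sharp constant, and can certify arbitrarily larger loadings. The inequality behind them also yields a two-sided accuracy bound on radial feeders, uniqueness within line ratings on meshed networks, and a rigorous test for systems with voltage-regulating DGs.
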